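\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\cl}{cl}

\begin{document}

\begin{center}
{\Large \bf Ideal Weighted Secret Sharing Schemes:\\[2mm]
Structure, Excluded Minors and Minimum Weights}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{center}
\begin{minipage}{12cm}
{\bf Abstract.} Hameed and Slinko (2013) described the access structures of ideal weighted threshold secret sharing schemes as compositions of indecomposable games. We show that this description omits some games, one of which has only six players, and we prove a corrected and stronger theorem. An ideal game is weighted if and only if no two winning coalitions can both become losing by exchanging one player for one or two players. We find all excluded minors for the class of ideal weighted games: there are four infinite families and eight further games. For ideal weighted games without dummies we obtain a unique decomposition, explicit integer weights which are the smallest possible for every player simultaneously, and the exact number of games with $n$ players.
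\end{minipage}
\end{center}
\bigskip

\section{Introduction}

In a secret sharing scheme a dealer hands a share to each participant. Certain coalitions can compute the secret from their shares, and they form the access structure of the scheme. The scheme is perfect if the other coalitions learn nothing, and a perfect scheme is ideal if the shares are no larger than the secret. An access structure is weighted if the authorised coalitions are those whose total weight reaches a quota.

\citet{BD} proved that every ideal access structure is a matroid port. Ports had been characterized by excluded minors by \citet{Seymour}, a result brought into secret sharing by \citet{MP}. The study of ideal weighted structures was taken up by \citet{BTW}, who showed that they are composed of hierarchical and tripartite ones. \citet{FP} characterized the ideal structures whose participants are totally ordered by desirability, and derived from this a new proof of the weighted result. \citet{Mo} identified the structures of Farr\`as and Padr\'o with ports of lattice path matroids; see also \citet{Padro}.

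A composition of weighted structures need not be weighted, and \citet{HS} set out to determine which compositions occur. Their main theorem states that the ideal weighted games are exactly the compositions
\begin{equation}
\label{HSform}
H_1\circ\cdots\circ H_s\circ I\circ A_n .
\end{equation}
Here the $H_i$ are $k$-out-of-$n$ games, $I$ is absent or is an indecomposable game of one of five types ${\bf B}_1,{\bf B}_2,{\bf B}_3,{\bf T}_1,{\bf T}_3$, and the anti-unanimity game $A_n$ may occur only if $I$ is absent or has type ${\bf B}_2$.\footnote{All our statements about that paper refer to its arXiv text. We have not compared it with the journal version of 2015.} Recently \citet{KS} determined the weighted games into which every weighted game can be substituted without losing weightedness.

The list \eqref{HSform} turns out to be incomplete. For instance, the game $[13;5,5,4,4,2,2]$ is ideal and is not on it. We correct the list, and we strengthen the theorem in three ways.
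\begin{itemize}
\item We replace weightedness by a local hypothesis. An ideal game is weighted as soon as no exchange of one player for one or two players turns two winning coalitions into two losing ones. For general games no bound on the length of a trade suffices \citep{TZ}.
\item We determine all minimal obstructions to being ideal and weighted, among all simple games. This also gives the excluded minors for the ideal hierarchical structures of Farr\`as and Padr\'o.
\item We show that every ideal weighted game has a minimum integer representation, and compute it. Weighted games in general need not have one, although those with two classes of players do \citep{FK}.
\end{itemize}
The proofs use none of the earlier classifications of ideal weighted games. Two related results concern matroids rather than their ports. \citet{Bonin} found the excluded minors for lattice path matroids, and \citet{Partida} characterized and counted the matroids whose bases are determined by weights.

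Section~2 collects the background on simple games and matroid ports. In Section~3 we encode a complete ideal game by a pair of integer sequences, which we call a corridor. This is a version of the theorems of Farr\`as--Padr\'o and Mo, and we give it a short direct proof. Section~4 introduces the games from which all ideal weighted games are built and finds their minimum weights.

In Section~5 we show that every other complete ideal game has one of four nonweighted six-player games as a minor. In Section~6 we classify the minor-minimal incomplete matroid ports.

Section~7 contains the main theorem. Its structural part says that the nontrivial ideal weighted games without dummies are the compositions
\[
H_1\circ\cdots\circ H_s\circ I,
\]
where $I$ is the one-player game or has one of three forms $B\circ A_r$, $B^*\circ U_r$, $T$, described in Section~4. We deduce that the numbers of these games with $1,2,3,\ldots$ players are $1,2,5,14,42,128,381,1108,\ldots$, and we compare the result with \eqref{HSform}.

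\section{Preliminaries}

\subsection{Simple Games}

We write $X+p$ for $X\cup\{p\}$ and $X-p$ for $X\setminus\{p\}$. Intervals consist of integers, and $[n]=[1,n]$.

A {\em game} $G$ consists of a finite set $P$ of players and a family of {\em winning} coalitions which is closed under supersets. The other coalitions are {\em losing}. The game is {\em trivial} if all coalitions win or all lose. A {\em dummy} is a player in no minimal winning coalition.

The game is {\em weighted} if there are weights $w_p\ge0$ and a quota $q$ such that $X$ wins exactly when $w(X)=\sum_{p\in X}w_p\ge q$. We then write $G=[q;w]$. An integer representation $[q;w]$ is {\em minimum} if $w_p\le w'_p$ for every player $p$ and every integer representation $[q';w']$ of $G$.

For disjoint $D,K\subseteq P$, the {\em minor} obtained by deleting $D$ and contracting $K$ is the game on $P\setminus(D\cup K)$ in which $X$ wins if $X\cup K$ wins in $G$. Deletion gives the subgames and contraction the reduced games of \citet{TZ}. In the {\em dual} game $G^*$ a coalition wins if its complement loses in $G$. The minors of $G^*$ are the duals of the minors of $G$. The dual of an integer representation $[q;w]$ is $[w(P)-q+1;w]$.

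We write $p\succeq p'$, and say that $p$ is at least as {\em desirable} as $p'$, if $X+p$ wins whenever $X+p'$ wins and $p,p'\notin X$. If also $p'\succeq p$, we write $p\sim p'$. The game is {\em complete} if the preorder $\succeq$ is total. A relation $p\succeq p'$ persists in every minor containing both players.

\begin{definition}
A game is {\em $(2,1)$-swap robust} if there are no winning coalitions $X,Y$, player $p\in X\setminus Y$ and set $Q\subseteq Y\setminus X$ with $1\le|Q|\le2$ such that $(X-p)\cup Q$ and $(Y\setminus Q)+p$ both lose.
\end{definition}

In threshold logic this is known as $3$-monotonicity \citep{Muroga}. The case $|Q|=1$ alone is completeness. The property passes to minors and duals. Weighted games have it, since an exchange preserves total weight.

The {\em $k$-out-of-$n$ game} is $H_{n,k}=[k;1,\ldots,1]$. We put $U_n=H_{n,n}$ and $A_n=H_{n,1}$.

\begin{definition}
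Let $G$ and $H$ be games on disjoint sets, with $G$ complete, and let $g$ be a least desirable player of $G$. The {\em composition} $G\circ H$ is the game on $(P_G-g)\cup P_H$ in which $X$ wins if either $X\cap P_G$ wins in $G$, or $(X\cap P_G)+g$ wins in $G$ and $X\cap P_H$ wins in $H$.
\end{definition}

We compose only over least desirable players, so the choice of $g$ does not matter up to isomorphism. The one-player game $A_1=U_1$ is a neutral element.

\subsection{Ideal Games and Matroid Ports}

For matroid terminology see \citet{Oxley}. The {\em port} of a matroid $M$ on $P+0$ is the game on $P$ in which $X$ wins if $0\in\cl(X)$. A coalition $X$ is minimal winning if and only if $X+0$ is a circuit. It is maximal losing if and only if it is a hyperplane avoiding $0$. Minors of ports are ports, and the dual of the port of $M$ is the port of $M^*$. The exchange property of closure gives the following rule:
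\begin{equation}
\label{exch}
\text{if $Z$ loses and $p\notin\cl(Z+0)$, then $Z+p$ loses.}
\end{equation}

A game is {\em ideal} if it is the access structure of an ideal scheme. Trivial games count as ideal. Adding or removing dummies does not affect whether a game is ideal, weighted, complete or a port. We use three published results.

\begin{theorem}[\citealp{BD}]
\label{BDthm}
Every ideal game is a matroid port. Every port of a matroid representable over a finite field is ideal.
\end{theorem}

Let $\Phi$ be the four-player game with minimal winning coalitions $\{1,2\}$, $\{2,3\}$, $\{3,4\}$. Let $\widehat\Phi=[4;3,2,2,1]$, and let $\Psi_s=[s;s-1,1,\ldots,1]$, with $s$ players of weight $1$.

\begin{theorem}[\citealp{Seymour}; see also \citealp{MP}]
\label{Seythm}
A game is a matroid port if and only if it has no minor isomorphic to $\Phi$, $\widehat\Phi$, $\widehat\Phi^*$ or $\Psi_s$ with $s\ge3$.
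\end{theorem}

\begin{theorem}[\citealp{BMN}]
\label{LPM}
Let $a_i\le b_i$ $(0\le i\le n)$ be integer sequences whose first terms and increments lie in $\{0,1\}$, with $a_n=b_n$. The sets $B\subseteq[0,n]$ with $a_i\le|B\cap[0,i]|\le b_i$ for all $i$ are the bases of a transversal matroid.
\end{theorem}

These are the lattice path matroids. Like all transversal matroids, they are representable over every sufficiently large finite field \citep{Oxley}.

\section{Complete Ideal Games and Their Compositions}

\begin{definition}
A {\em corridor} of length $n\ge1$ is a pair of sequences $u=(u_0,\ldots,u_n)$, $v=(v_0,\ldots,v_n)$ with $u_0=v_0=0$ and increments in $\{0,1\}$, such that
\[
u_i+v_i\ge i\quad(i<n),\qquad u_n+v_n=n-1 .
\]
Put $l_i=i-v_i$. For $X\subseteq[n]$ let $s_i(X)=|X\cap[i]|$, and let the {\em exit time} be the first $t$ with $s_t(X)\notin[l_t,u_t]$. In the {\em corridor game} $\Gamma(u,v)$ the coalition $X$ wins if $s_t(X)>u_t$ and loses if $s_t(X)<l_t$.
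\end{definition}

One may think of a roll call. It stops with success when more than $u_i$ of the first $i$ players are present, and with failure when more than $v_i$ are absent. The increments of $l$ lie in $\{0,1\}$, we have $l_i\le u_i$ for $i<n$, and
\begin{equation}
\label{end}
l_{n-1}=u_{n-1}=u_n=l_n-1 .
\end{equation}
In particular the exit time exists.

In any game on $[n]$, call $X\subseteq[i]$ {\em undecided at time $i$} if $X$ loses and $X\cup(i,n]$ wins.

\begin{lemma}
\label{basic}
Let $G=\Gamma(u,v)$.
\begin{enumerate}
\item[(i)] If $X$ wins and $s_i(Y)\ge s_i(X)$ for all $i$, then $Y$ wins. If $s_i(X)\le u_i$ for all $i$, then $X$ loses. If $s_i(X)\ge l_i$ for all $i$, then $X$ wins.
\item[(ii)] $G$ is a nontrivial game without dummies, $1\succeq\cdots\succeq n$, and $G^*=\Gamma(v,u)$.
\item[(iii)] Isomorphic corridor games have the same corridor.
\end{enumerate}
\end{lemma}

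\begin{proof}
A coalition $X$ wins if and only if, for some $t$, we have $s_t(X)>u_t$ and $s_i(X)\ge l_i$ for all $i<t$. This gives (i), and with it monotonicity, nontriviality and the order of the players. Complementation interchanges present and absent players, so $G^*=\Gamma(v,u)$.

By (i), a set $X\subseteq[i]$ is undecided at time $i$ exactly when its exit time exceeds $i$. For $i<n$ this holds for the subset of $[i]$ with $s_t=u_t$ for all $t\le i$, and for the one with $s_t=l_t$ for all $t\le i$. Taking $i=n-1$ shows that $n$ is not a dummy, and hence no player is. It also follows that $u_i$ and $l_i$ are the largest and smallest sizes of a set undecided at time $i$. Any two numberings of the players by decreasing desirability differ by an automorphism, so (iii) follows.
\end{proof}

\begin{lemma}
\label{key}
Let $a\succeq b$ be distinct players of a matroid port such that $b\succeq p$ for all $p\notin\{a,b\}$. If $\{a\}$ loses and $P-a$ wins, then $a\sim b$.
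\end{lemma}

\begin{proof}
Suppose not, and take a maximal $Z\subseteq P\setminus\{a,b\}$ such that $Z+a$ wins and $Z+b$ loses. Choose a minimal $Z'\subseteq Z$ such that $Z'+a$ wins. As $\{a\}$ loses, there is $z\in Z'$. The coalition $Z'-z+a$ loses, and it wins when $b$ is added, because $b\succeq z$. By \eqref{exch},
\[
b\in\cl(Z'-z+a+0)\subseteq\cl(Z'+a).
\]
If $b\notin\cl(Z')$, then $a\in\cl(Z'+b)$ and $Z'+b$ wins, which is false. Hence $b\in\cl(Z)$.

Since $P-a$ wins, there is a player $p\notin Z\cup\{a,b\}$. By maximality $Z+p+b$ wins. As $b\in\cl(Z)$, the coalition $Z+p$ wins. As $b\succeq p$, so does $Z+b$, a contradiction.
\end{proof}

The next theorem is, in different language, that of \citet{FP} and \citet{Mo}.

\begin{theorem}
\label{corridor}
For a nontrivial complete game $G$ without dummies the following are equivalent: $G$ is ideal; $G$ is a matroid port; $G$ is isomorphic to a corridor game.
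\end{theorem}

\begin{proof}
Ideal games are ports. Let $G$ be a port with $1\succeq\cdots\succeq n$. The {\em residual game} of $X\subseteq[i]$ at time $i$ is the game on $(i,n]$ in which $Z$ wins if $X\cup Z$ wins. It is nontrivial exactly when $X$ is undecided. Undecided sets exist at every time $i<n$, because $n$ is not a dummy, and there are none at time $n$.

We prove by induction on $i<n$ that the sizes of the undecided sets fill an interval $[l_i,u_i]$, that these sizes are attained by a chain of undecided sets, and that the residual game of an undecided set depends only on its size. This is clear for $i=0$. Assume it for $i$, let $X_l\subset\cdots\subset X_u$ be the chain, indexed by size, and put $p=i+1$.

For $l\le s<u$ write $X_{s+1}=X_s+a$. Contract $X_s$ and delete $[i]\setminus X_{s+1}$. In this minor $\{a\}$ loses and $[p,n]$ wins, so $a\sim p$ by Lemma~\ref{key}. Therefore $X_s+p$ and $X_{s+1}$ have the same residual game at time $p$. It is nontrivial, since $X_{s+1}$ loses and $X_s\cup[p,n]$ wins.

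Every set undecided at time $p$ has the form $X$ or $X+p$ with $X$ undecided at time $i$. We have shown that among sets of this form the residual game depends only on the size, and that the sizes $l+1,\ldots,u$ are undecided. Size $l$ is either undecided or loses with every extension, because $X_l$ loses. Put $l_p=l$ or $l+1$ accordingly. Size $u+1$ is either undecided or wins with every extension, because $X_u\cup[p,n]$ wins. Put $u_p=u+1$ or $u$ accordingly. The undecided members of
\[
X_l\subset X_l+p\subset\cdots\subset X_u+p
\]
form the new chain. For $p=n$ the absence of undecided sets forces \eqref{end}. Thus $u_i$ and $v_i=i-l_i$ form a corridor, and $G=\Gamma(u,v)$ by construction.

Finally let $G=\Gamma(u,v)$, and let $M$ be the matroid of Theorem~\ref{LPM} with $a_i=l_i$ and $b_i=u_i+1$. Let $X$ have exit time $t$. If $X$ wins, then
\[
(X\cap[t])\cup\{i>t: u_i>u_{i-1}\}
\]
is a basis. It has $u_t+1$ elements in $[0,t]$, the most that a basis can have, so $X\cap[t]$ spans $0$. If $X$ loses, then
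\[
B=\{0\}\cup(X\cap[t])\cup\{i>t: l_i>l_{i-1}\}
\]
is a basis. It has $l_n-l_t$ elements in $(t,n]$, again the most possible, so $X\subseteq\cl(B-0)$ and $X$ does not span $0$. Hence $G$ is the port of $M$, and it is ideal by Theorem~\ref{BDthm}.
\end{proof}

Composition is concatenation of corridors. Indeed, if the roll call of $\Gamma(u,v)$ is still running at time $n-1$, then exactly $u_{n-1}$ players are present and the last player decides. So $\Gamma(u,v)\circ\Gamma(u',v')$ is the corridor game whose terms are $(u_i,v_i)$ at times $i\le n-1$ and
\[
(u_{n-1}+u'_j,\;v_{n-1}+v'_j)\quad\text{at time }n-1+j .
\]
In particular, composition of corridor games is associative and commutes with duality.

Call an index $1\le i\le n-2$ a {\em pinch} if $l_i=u_i$, that is, if $u_i+v_i=i$. A corridor game with at least two players and no pinch is {\em prime}. The pinches are exactly the places where a corridor splits into two corridors of length at least two. Together with Lemma~\ref{basic}(iii) this gives:

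\begin{proposition}
\label{unique}
Every corridor game is a composition of prime corridor games in exactly one way, the one-player game being the empty composition.
\end{proposition}

\section{The Building Blocks and Their Weights}

\subsection{Four types of prime games}

For $n=k+m+1$ the game $H_{n,k+1}$ has the corridor $u_i=\min(i,k)$, $v_i=\min(i,m)$. It is prime exactly when $n=2$ or $k,m\ge1$. The other games we need differ from it only on coalitions of sizes $k$ and $k+1$.

\begin{definition}
Let $k,m\ge2$, $n=k+m+1$, $3\le\alpha\le m+2$ and $3\le\beta\le k+2$. In the game $\Delta(k,m;\alpha,\beta)$ on $[n]$ a coalition $X$ wins if and only if
\begin{itemize}
\item $|X|\ge k+2$, or
\item $|X|=k+1$ and $X$ does not contain all of the last $\beta$ players, or
\item $|X|=k$ and $X$ contains none of the last $\alpha$ players.
\end{itemize}
\end{definition}

If $\alpha=m+2$, no coalition of size $k$ wins. If $\beta=k+2$, no coalition of size $k+1$ loses.

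\begin{lemma}
\label{Delta}
The game $\Delta(k,m;\alpha,\beta)$ has the corridor
\begin{equation}
\label{Dcorr}
u_i=\begin{cases}\min(i,k-1),& i\le n-\alpha,\\ k,& i>n-\alpha,\end{cases}
\qquad
v_i=\begin{cases}\min(i,m-1),& i\le n-\beta,\\ m,& i>n-\beta.\end{cases}
\end{equation}
Its dual is $\Delta(m,k;\beta,\alpha)$. It is prime if and only if $(\alpha,\beta)\ne(3,3)$.
\end{lemma}

\begin{proof}
The increments lie in $\{0,1\}$, since $n-\alpha\ge k-1$ and $n-\beta\ge m-1$. For $i\ge n-2$ we have $u_i+v_i=n-1$. Let $1\le i\le n-3$. If $u_i=i$ or $v_i=i$, then $u_i+v_i>i$. Otherwise $u_i+v_i\ge k+m-2=n-3\ge i$. Hence \eqref{Dcorr} is a corridor, and its only possible pinch is $n-3$. This is a pinch exactly when $\alpha=\beta=3$.

The number of present players exceeds $u_i$ at some time if and only if $|X|\ge k+1$ or $s_{n-\alpha}(X)\ge k$. So a coalition with $|X|\le k$ loses unless $|X|=k$ and $X\subseteq[n-\alpha]$. In that case only $m+1-\alpha<m$ players are absent up to time $n-\alpha$. Failure requires at least $m$ absent players, so $X$ wins. Coalitions with $|X|\ge k+1$ are treated in the same way, with present and absent players interchanged. The formula for the dual follows from Lemma~\ref{basic}(ii).
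\end{proof}

We distinguish the following types of prime games.
\begin{description}
\item[${\bf H}$:] $A_2$, $U_2$, and $H_{n,k}$ with $1<k<n$.
\item[${\bf B}$:] $\Delta(k,m;\alpha,k+2)$ with $\alpha\le m+1$.
\item[${\bf B}^*$:] $\Delta(k,m;m+2,\beta)$ with $\beta\le k+1$. These are the duals of the games of type ${\bf B}$.
\item[${\bf T}$:] $\Delta(k,m;\alpha,\beta)$ with $\alpha\le m+1$, $\beta\le k+1$ and $(\alpha,\beta)\ne(3,3)$.
\end{description}
In other parameters, these are hierarchical and tripartite games of the kind found by \citet{BTW} and \citet{FP}. In the notation of \citet{HS}, type ${\bf B}$ is the union of ${\bf B}_2$ and ${\bf B}_3$, and type ${\bf B}^*$ is their refined ${\bf B}_1$.

\begin{definition}
A {\em terminal game} is one of the following:
\begin{itemize}
\item the one-player game;
\item $B\circ A_r$, where $B$ has type ${\bf B}$ and $r\ge1$;
\item $B^*\circ U_r$, where $B^*$ has type ${\bf B}^*$ and $r\ge1$;
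\item a game of type ${\bf T}$.
\end{itemize}
\end{definition}

\subsection{Minimum integer representations}

In the next two proofs the players are split into sets $P_1,P_2,P_3$, and $\ell_j=|X\cap P_j|$. All lower bounds come from one observation: in an integer representation, a winning coalition outweighs a losing one by at least $1$.

\begin{proposition}
\label{wB}
Let $G=\Delta(k,m;\alpha,k+2)\circ A_r$ with $\alpha\le m+1$ and $r\ge1$. Let $P_1$ consist of the first $n-\alpha$ players, $P_2$ of the next $\alpha-1$, and $P_3$ of the last $r$. Put $t=\min(k,\alpha-1)$. Then the weights
\[
rt+1,\qquad rt,\qquad t
\]
on $P_1,P_2,P_3$, with quota $q=k(rt+1)$, are a minimum integer representation of $G$.
\end{proposition}

\begin{proof}
A coalition wins if and only if $\ell_1\ge k$ or $\ell_1+\ell_2+\min(\ell_3,1)\ge k+1$. Its weight is $(rt+1)(\ell_1+\ell_2)-\ell_2+t\ell_3$. If $\ell_1+\ell_2<k$, this is less than $q$. If $\ell_1+\ell_2=k$, then $\ell_2\le t$, so the weight reaches $q$ exactly when $\ell_2=0$ or $\ell_3\ge1$. If $\ell_1+\ell_2>k$, then $k$ of these players weigh at least $q-t$ and one more weighs at least $t$. So we have a representation.

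Let $w$ be the weights of any integer representation, and let $x\in P_1$, $y\in P_2$, $z\in P_3$. We have $|P_1|\ge k$. A $k$-subset of $P_1$ containing $x$ wins, and it loses when $x$ is replaced by $y$. Hence $w_x\ge w_y+1$.

Choose $Q\subseteq P_2$ with $y\in Q$ and $|Q|=t$, and disjoint $S_0,S_1\subseteq P_1$ of sizes $k-t$ and $t-1$. Then $w(S_1)-w(Q-y)\ge t-1$. The coalition $(S_0\cup Q)+z$ wins, while $(S_0\cup S_1)+y$ and $S_0\cup S_1\cup P_3$ lose. The first comparison gives $w_z\ge t$, for every $z\in P_3$. The second then gives $w_y\ge t+w(P_3-z)\ge rt$. Finally $w_x\ge rt+1$.
\end{proof}

\begin{proposition}
\label{wT}
Let $G=\Delta(k,m;\alpha,\beta)$ have type ${\bf T}$, with $\alpha\ge\beta$. Let $P_1$ consist of the first $n-\alpha$ players, $P_2$ of the next $\alpha-\beta$, and $P_3$ of the last $\beta$. Put
\[
t=\min(\alpha-\beta,\;k+2-\beta),\qquad a=\beta(t+1)-1 .
\]
Then the weights $a$, $a-1$, $a-t-1$ on $P_1,P_2,P_3$, with quota $ka$, are a minimum integer representation of $G$.
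\end{proposition}

\begin{proof}
The weights are positive, and $X$ weighs $a|X|-\delta$, where $\delta=\ell_2+(t+1)\ell_3$. If $|X|\le k$, the quota is reached exactly when $|X|=k$ and $X\subseteq P_1$. If $|X|=k+1$, it is reached exactly when $\delta\le a$. This fails if $\ell_3=\beta$. If $\ell_3=\beta-j$ with $j\ge1$, then $\ell_2\le t+j-1$, so $\delta\le a-(j-1)t\le a$. Every larger coalition has a $(k+1)$-subset which does not contain $P_3$. So we have a representation.

Let $w$ be the weights of any integer representation. As in the previous proof, $|P_1|\ge k$ and each player of $P_1$ outweighs each player outside $P_1$ by at least $1$. Fix $S_0\subseteq P_1$ of size $k+2-\beta-t$. For every $t$-subset $Q$ of $P_2$ and every $z'\in P_3$ the coalition
\[
X=S_0\cup Q\cup(P_3-z')
\]
has $k+1$ players and wins. Note that $t=0$ exactly when $P_2$ is empty. If $t\ge1$, take $S_1\subseteq P_1\setminus S_0$ of size $t-1$. The coalition $S_0\cup S_1\cup P_3$ loses, so for $y\in Q$ we get $w_y-w_{z'}\ge1+w(S_1)-w(Q-y)\ge t$. Thus, for every $t\ge0$,
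\begin{equation}
\label{gaps}
w_y\ge w_z+t,\qquad w_x\ge w_z+t+1\qquad(x\in P_1,\ y\in P_2,\ z\in P_3).
\end{equation}

Now let $z\in P_3$, choose $z'\ne z$, and put $R=Q\cup(P_3-z-z')$. Pick $y\in Q$ if $t\ge1$, and any $y\in R$ if $t=0$. Take $S_2\subseteq P_1\setminus S_0$ of size $|R|-1=t+\beta-3$. The coalition $(S_0\cup S_2)+y$ has $k$ players and loses. Comparing it with $X=(S_0\cup R)+z$ gives
\[
w_z\ge1+w(S_2)-w(R-y).
\]
The right side is at least $1+(t-1)+(\beta-2)(t+1)$ if $t\ge1$, and at least $\beta-2$ if $t=0$. In both cases $w_z\ge a-t-1$. Now \eqref{gaps} gives the other two bounds.
\end{proof}

A game and its dual admit the same integer weight vectors. Hence Propositions~\ref{wB} and~\ref{wT}, together with $[1;1]$, supply minimum representations of all terminal games.

That the composition in the next proposition is weighted was shown by \citet{HS}; see \citet{KS} for a more general result and its history. We add the minimum weights.

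\begin{proposition}
\label{wH}
Let $[q;w]$ be a minimum integer representation of a nontrivial game $G$ on $P$, and put $q^*=w(P)-q+1$. For $n\ge2$ and $1\le k\le n$ let
\[
\mu=\begin{cases}q,&k=1,\\ \max(q,q^*),&1<k<n,\\ q^*,&k=n.\end{cases}
\]
Keeping the weights on $P$, giving weight $\mu$ to the $n-1$ other players and taking quota $(k-1)\mu+q$ yields a minimum integer representation of $H_{n,k}\circ G$.
\end{proposition}

\begin{proof}
Call the players outside $P$ new. A coalition with $k-1$ new players reaches the quota exactly when its part in $P$ wins in $G$. One with at least $k$ new players exists only if $k<n$, and it reaches the quota because $\mu\ge q$. One with at most $k-2$ new players exists only if $k>1$, and it falls short because $\mu\ge q^*$. So we have a representation.

Some winning coalition $X$ of $G$ has $w(X)=q$, for otherwise a positive weight could be lowered by $1$. Some losing coalition $Y$ has $w(Y)=q-1$, for otherwise we could first lower the quota and then a weight.

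Let $w'$ be the weights of an integer representation of the composition. Fixing $k-1$ new players shows that the restriction of $w'$ to $P$ represents $G$, so $w'\ge w$ on $P$. Let $p$ be new. If $k<n$, take a set $S$ of $k-1$ other new players. Then $S+p$ wins and $S\cup Y$ loses, so $w'_p\ge w'(Y)+1\ge q$. If $k>1$, take a set $S$ of $k-2$ other new players. Then $(S+p)\cup X$ wins and $S\cup P$ loses, so $w'_p\ge w'(P\setminus X)+1\ge q^*$.
\end{proof}

\section{All Other Complete Ideal Games Are Nonweighted}

\begin{example}
\label{N}
Define two games on $[6]$. In $N_1$ a coalition wins if it contains $\{1,2\}$ or has at least four players. In $N_2$ these coalitions win, and so do those with three players from $[4]$. Both are corridor games with $v=(0,1,2,2,2,2,2)$, and with
\[
u=(0,1,1,2,3,3,3)\qquad\text{and}\qquad u=(0,1,1,2,2,3,3)
\]
respectively. In both games
\begin{equation}
\label{cert}
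\{1,2\},\ \{3,4,5,6\}\ \text{win},\qquad \{1,3,5\},\ \{2,4,6\}\ \text{lose}.
\end{equation}
This is an exchange of player $2$ for players $3$ and $5$. So $N_1$, $N_2$ and their duals are complete and ideal but not $(2,1)$-swap robust. The game $N_2$, with this exchange, is an example in \citet{KS}.
\end{example}

\begin{lemma}
\label{six}
A matroid port on $[6]$ with $1\succeq\cdots\succeq6$ which satisfies \eqref{cert} is $N_1$ or $N_2$.
\end{lemma}

\begin{proof}
Since $\{1,3,5\}$ loses, so does $\{3,4,5\}$. Hence $6$ is not a dummy, and we have a corridor game by Theorem~\ref{corridor}. The empty set is undecided at time $2$ and $\{3,4,5\}$ is undecided at time $5$. So $l_2=0$ and $l_5=u_5=3$, which determines $l$ and $v$. The set $\{1\}$ is undecided at times $1$ and $2$, and $\{1,2\}$ wins, so $u_1=u_2=1$. The set $\{1,3\}$ is undecided at time $3$, so $u_3=2$. Only the choice of $u_4\in\{2,3\}$ remains.
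\end{proof}

\begin{definition}
In a corridor of length $n$, a {\em notch} of $u$ is an index $i$ with $u_{i-1}=u_i<u_{i+1}$. By \eqref{end} it satisfies $1\le i\le n-2$. The notch is {\em bad} if $i$ is not a pinch and $u_n\ge u_i+2$. Notches and bad notches of $v$ are defined in the same way.
\end{definition}

\begin{lemma}
\label{bad}
If $u$ has a bad notch, then $\Gamma(u,v)$ has a minor isomorphic to $N_1$ or $N_2$. If $v$ has a bad notch, it has a minor isomorphic to $N_1^*$ or $N_2^*$.
\end{lemma}

\begin{proof}
By duality it suffices to treat $u$. Let $i$ be a bad notch and $h=u_i$, so that $0\le l_i\le h-1$. The set $V=\{t\le i:u_t>u_{t-1}\}$ has $h$ elements and does not contain $i$. Put
\[
a=\max V,\qquad b=i,\qquad X_0=V-a .
\]
Then $X_0+a+b$ wins, with exit time $i$. The set $X_0$ stays in the corridor up to time $i$, because $s_t(X_0)=u_t$ for $t<a$ and $s_t(X_0)=h-1\ge l_t$ for $a\le t\le i$.

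Let $j$ be the first index with $u_j=h+2$. Then $i+2\le j\le n-1$. Put
\[
z_1=i+1,\qquad z_2=i+2,\qquad z_3=\max(j,i+3),\qquad z_4=z_3+1 .
\]
We have $l_{i+1}\le h$ and $l_{i+2}\le h+1$. If $j=i+2$, then $l_j<u_j$, and \eqref{end} gives $j\le n-2$. So $z_4\le n$ in all cases. Moreover
\[
l_t\le h+1\le u_t\qquad(z_2\le t<z_3),
\]
since each such $t$ either equals $i+2$ or is less than $j$.

Consider $Y=X_0\cup\{z_1,z_2\}\cup[z_3,n]$. Its counts are $h$ at time $z_1$, then $h+1$ on $[z_2,z_3)$, and $h+2$ at time $z_3$. They rise at every later step. Hence $s_t(Y)\ge l_t$ for all $t$, and $s_t(Y)\le u_t$ for $t\le z_3$. So $Y$ wins, with exit time $\tau\ge z_4$. Put $K=X_0\cup(z_4,\tau]$. Then $K\cup\{z_1,z_2,z_3,z_4\}=Y\cap[\tau]$ wins, and so does $K\cup\{a,b\}$.

The counts of $K\cup\{a,z_1,z_3\}$ equal $u_t$ for $t\le i$, then $h+1$ on $[z_1,z_3)$, then $h+2$ at $z_3$, and then $s_t(Y)-1$ on $[z_4,\tau]$. After that they are constant. They never exceed $u_t$, so this coalition loses. The counts of $K\cup\{b,z_2,z_4\}$ are no larger, so it loses too.

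Contract $K$, keep the players $a<b<z_1<z_2<z_3<z_4$, and delete the rest. The resulting minor satisfies the hypotheses of Lemma~\ref{six}.
\end{proof}

\begin{proposition}
\label{form}
A corridor game without bad notches is a composition $H_1\circ\cdots\circ H_s\circ I$, where $s\ge0$, each $H_i$ has type ${\bf H}$, and $I$ is a terminal game.
\end{proposition}

\begin{proof}
Decompose the game $G$ into primes. A sequence without notches first rises at every step and then stays constant. So a prime factor without notches is a $k$-out-of-$n$ game and has type ${\bf H}$. If all factors are of this kind, take the one-player game for $I$.

Otherwise let $\Gamma(u,v)$ be the first factor with a notch. Let $n$ be its length, and put $k=u_n$, $m=v_n$, so that $n=k+m+1$. Suppose that $u$ has a notch $i$. It is not a pinch, since the factor is prime, and it gives a notch of $G$, which is not bad. So the first sequence of the corridor of $G$ rises exactly once after this notch. This has two consequences.

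First, every later factor has first sequence zero, and so equals $A_2$.

Second, $u_i=k-1$. Therefore $i$ is the only notch of $u$, and $u$ is given by \eqref{Dcorr} with $\alpha=n-i$. From $0\le l_i<u_i=k-1$ we get $k\ge2$. From $l_i\le k-2$ and $l_n=k+1$ we get $\alpha\ge3$. From $u_{i-1}=k-1$ we get $i\ge k$, that is, $\alpha\le m+1$. In particular $m\ge2$.

Dually, if $v$ has a notch, then every later factor equals $U_2$, we have $k,m\ge2$, and $v$ is given by \eqref{Dcorr} with $3\le\beta\le k+1$. If one of the two sequences has no notch, it is given by \eqref{Dcorr} with $\alpha=m+2$ or $\beta=k+2$ respectively.

So there are three cases. If only $u$ has a notch, the factor has type ${\bf B}$ and is followed only by copies of $A_2$. If only $v$ has one, it has type ${\bf B}^*$ and is followed only by copies of $U_2$. If both have one, it has type ${\bf T}$ and is the last factor. Since $r-1$ copies of $A_2$ compose to $A_r$, and $r-1$ copies of $U_2$ to $U_r$, the result follows.
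\end{proof}

\section{Minimal Incomplete Matroid Ports}

\begin{example}
\label{EF}
Let $d\ge2$.
\begin{itemize}
\item $E_d$ has $2d$ players, split into two sets of size $d$. These two sets win, as do all coalitions with more than $d$ players. All others lose.
\item $F_d$ has $2d+1$ players. Fix a set $C$ of size $d$ and a set $D$ of size $d+1$ with $|C\cap D|=1$. A coalition wins if and only if it has more than $d$ players, except that $C$ wins and $D$ loses.
\item $\Sigma$ has five players. A coalition $X$ wins if and only if at least two of the following hold: $1\in X$; $X\cap\{2,3\}\ne\emptyset$; $\{4,5\}\subseteq X$.
\end{itemize}
The games $F_d$ and $\Sigma$ are isomorphic to their duals. None of these games is complete. In $E_d$, swap any two players between the two distinguished sets. In $F_d$, swap the player in $C\cap D$ with the player outside $C\cup D$, between $C$ and its complement. In $\Sigma$, swap $2$ and $4$ between $\{1,2\}$ and $\{3,4,5\}$.
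\end{example}

\begin{theorem}
\label{incomplete}
Let $G$ be an incomplete matroid port all of whose proper minors are complete. Then $G$ is isomorphic to $\Sigma$, or to $E_d$, $E_d^*$ or $F_d$ for some $d\ge2$.
\end{theorem}

For the rest of this section $G$ is such a game, the port of a matroid $M$ of rank $\rho$. Call $(i,j;X,Y)$ a {\em witness} if $X,Y\subseteq P\setminus\{i,j\}$ and
\[
X+i,\ Y+j\ \text{win},\qquad X+j,\ Y+i\ \text{lose}.
\]
Witnesses exist, and by monotonicity $X$ and $Y$ are nonempty. Contracting $X\cap Y$ and deleting the players outside $X\cup Y\cup\{i,j\}$ leaves an incomplete game. So {\em in every witness $X$ and $Y$ partition $P\setminus\{i,j\}$}. Each of them therefore determines the other, and for $Z\subseteq P\setminus\{i,j\}$ we obtain
\begin{equation}
\label{rigid}
\begin{aligned}
&Z+i\ \text{wins and}\ Z+j\ \text{loses}\quad\Longrightarrow\quad Z=X,\\
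&Z+j\ \text{wins and}\ Z+i\ \text{loses}\quad\Longrightarrow\quad Z=Y.
\end{aligned}
\end{equation}

Fix a witness and put $A=X+i$, $B=Y+j$. Applying \eqref{rigid} to $Z=X-x$ with $x\in X$ shows that $A$ is minimal winning. Applying it to $Z=X+y$ with $y\in Y$ shows that $X+j$ is maximal losing. By symmetry the same holds for $B$ and $Y+i$. So $A+0$ and $B+0$ are circuits, and $X+j$ and $Y+i$ are hyperplanes.

In particular, each of $X,Y$ has size $\rho-2$ or $\rho-1$. Call it {\em short} in the first case and {\em long} in the second. The game $G^*$ also satisfies the hypotheses of the theorem, and $(j,i;X,Y)$ is a witness for it. As $M^*$ has rank $|X|+|Y|+3-\rho$,
\begin{equation}
\label{shortlong}
\text{$X$ is short for $G^*$ if and only if $Y$ is long for $G$,}
\end{equation}
and likewise with $X$ and $Y$ interchanged.

\begin{lemma}
\label{flat}
If $X$ is short and $G\not\cong\Sigma$, then $\cl(A)=A+0$.
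\end{lemma}

\begin{proof}
The hyperplane $X+j$ is independent, so $A+j$ is a basis and $j\notin\cl(A)$. Suppose that $Y_0=Y\cap\cl(A)$ is nonempty. The subgame on $A\cup Y_0$ omits $j$, so it is complete. Let $x$ be a most desirable member of $A$ in this subgame.

We first show that $x\in X$ and $Y_0\subseteq\cl(A-x)$. Let $y\in Y_0$. It lies outside the flat $X+j$, so $X+y$ is a basis of $\cl(A)$ and wins. As $\{y\}$ loses, the unique circuit in $X+y+0$ contains some $x'\in X$. Then $Z=X-x'+y$ loses. By \eqref{exch} so does $Z+j$, and by \eqref{rigid} so does $Z+i=A-x'+y$. By the choice of $x$, the coalition $A-x+y$ loses as well. Hence $x\ne i$, because $X+y$ wins. Also $y\in\cl(A-x)$, because otherwise $A-x+y$ would span $\cl(A)$.

Since $Y_0$ is nonempty and disjoint from $\cl(X)$, comparing ranks now gives
\[
\cl\bigl((X-x)\cup Y_0\bigr)=\cl(A-x).
\]
The hyperplane $\cl(A-x+j)$ avoids $0$ by \eqref{exch}. As $B$ wins, some $z\in B$ lies outside this hyperplane, and necessarily $z\in Y\setminus Y_0$. Put $Z=((X-x)\cup Y_0)+z$. Then $Z+j$ spans $M$ and wins. On the other hand $Z+i\subseteq\cl(A-x+z)$, and $A-x+z$ loses by \eqref{exch}, since $z\notin\cl(A)$. So $Z+i$ loses, and \eqref{rigid} gives $Z=Y$.

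Consequently $X=\{x\}$ and $\rho=3$. As $|Y|\le2$, we have $Y=\{y,z\}$ and $Y_0=\{y\}$. Moreover $y\in\cl(\{i\})$, so $y$ and $i$ are parallel. It remains to determine the subgame on $\{x,y,j,z\}$. The coalitions $\{x,y\}$ and $B=\{y,j,z\}$ win, and $\{x,j,z\}$ wins because $\{x,j\}$ is maximal losing. The pairs inside $B$ lose, $\{x,j\}$ loses, and $\{x,z\}$ loses by \eqref{exch}. Thus $G\cong\Sigma$, with $x,i,y,j,z$ in the roles of $1,2,3,4,5$, contrary to the hypothesis.
\end{proof}

\begin{lemma}
\label{small}
If $X$ is short and $G\not\cong\Sigma$, then every minimal winning coalition $C$ with $|C|\le|A|$ equals $A$ or $B$.
\end{lemma}

\begin{proof}
Let $C\ne A$ and choose $c\in C\setminus A$. By Lemma~\ref{flat}, $c\notin\cl(A)$. Thus $\cl(C)\ne\cl(A)$. The rank of $C$ is at most that of $A$, so some $a\in A$ lies outside $\cl(C)$. By \eqref{exch} both $A-a+c$ and $C-c+a$ lose. Hence $(a,c;A-a,C-c)$ is a witness, and $C=P\setminus A=B$.
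\end{proof}

\begin{proof}[Proof of Theorem~\ref{incomplete}]
Assume $G\not\cong\Sigma$, so that also $G^*\not\cong\Sigma$.

Suppose that $X$ and $Y$ are both short, and put $d=|A|=|B|\ge2$. Lemma~\ref{flat} applies to both $A$ and $B$. By \eqref{exch}, $(a,b;A-a,B-b)$ is then a witness for all $a\in A$ and $b\in B$. Let $G'$ be the game obtained by declaring the minimal winning coalitions $A$ and $B$ losing. By \eqref{rigid}, applied to these witnesses, $G'$ is invariant under every transposition $(a\;b)$. These generate all permutations of $P$. In $G'$ the coalition $A$ loses and $A+j$ wins. So $G'=H_{2d,d+1}$ and $G\cong E_d$.

If $X$ and $Y$ are both long, then both are short for $G^*$ by \eqref{shortlong}, and $G\cong E_d^*$.

In the remaining case we may assume that $X$ is short and $Y$ is long. Put $d=|A|\ge2$, so that $|B|=d+1$ and $|P|=2d+1$. By Lemma~\ref{small}, $A$ is the only winning coalition with at most $d$ players. By \eqref{shortlong} the same argument applies to $G^*$, with $X+j$ in the role of $A$. Taking complements, $Y+i$ is the only losing coalition of $G$ with more than $d$ players. It meets $A$ in one player, so $G\cong F_d$.
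\end{proof}

\section{The Main Theorem}

Let $\mathcal L$ consist of the four infinite families
\[
\Psi_s\ \ (s\ge3),\qquad E_d,\quad E_d^*,\quad F_d\ \ (d\ge2)
\]
and the eight games
\[
\Phi,\quad\widehat\Phi,\quad\widehat\Phi^*,\quad\Sigma,\quad N_1,\quad N_2,\quad N_1^*,\quad N_2^* .
\]

\begin{theorem}
\label{main}
For a simple game $G$ the following are equivalent.
\begin{enumerate}
\item[(i)] $G$ is ideal and weighted.
\item[(ii)] $G$ is a $(2,1)$-swap robust matroid port.
\item[(iii)] $G$ has no minor isomorphic to a member of $\mathcal L$.
\item[(iv)] $G$ is trivial, or after its dummies are removed it is isomorphic to
\begin{equation}
\label{decomp}
H_1\circ\cdots\circ H_s\circ I\qquad(s\ge0),
\end{equation}
where each $H_i$ has type ${\bf H}$ and $I$ is a terminal game.
\end{enumerate}
The decomposition \eqref{decomp} is unique. The game \eqref{decomp} has a minimum integer representation, given by Propositions~\ref{wB}--\ref{wH} and duality. Every proper minor of a member of $\mathcal L$ is ideal and weighted, so $\mathcal L$ is exactly the list of excluded minors.
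\end{theorem}

\begin{proof}
(i) implies (ii) by Theorem~\ref{BDthm}, since weighted games are $(2,1)$-swap robust.

(ii) implies (iii). Both properties in (ii) pass to minors. Each member of $\mathcal L$ lacks one of them, by Theorem~\ref{Seythm} and Examples~\ref{N} and~\ref{EF}.

(iii) implies (iv). We may assume that $G$ is nontrivial and has no dummies. It is a port by Theorem~\ref{Seythm}. It is complete, since otherwise Theorem~\ref{incomplete} would apply to a minimal incomplete minor. So it is a corridor game by Theorem~\ref{corridor}. It has no bad notch by Lemma~\ref{bad}, and Proposition~\ref{form} gives \eqref{decomp}.

(iv) implies (i). The game \eqref{decomp} is a composition of corridor games, so it is a corridor game and is ideal. The terminal game $I$ has a minimum integer representation. Applying Proposition~\ref{wH} to $H_s,\ldots,H_1$ in turn gives one for \eqref{decomp}.

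Uniqueness follows from Proposition~\ref{unique}, because $I$ starts at the first prime factor which is not of type ${\bf H}$.

For the last assertion it suffices to delete or contract one player of a member of $\mathcal L$. By (ii), the class of ideal weighted games is closed under duality. By (iii), it contains all games with at most three players, which settles the four-player members of $\mathcal L$. The other members are checked as follows.
\begin{itemize}
\item For $N_1$, $N_2$ and their duals we obtain complete ports with five players. After dummies are removed, such a game is trivial or is a corridor game too small to have a bad notch, by Lemma~\ref{bad}. Proposition~\ref{form} applies.
\item For $\Psi_s$ we obtain $U_s$, $A_s$, $U_2\circ A_{s-1}$ and $A_2\circ U_{s-1}$.
\item For $E_d$ with $d\ge3$, contraction gives $\Delta(d-1,d-1;d,d+1)$. Deletion gives $\Delta(d,d-2;d-1,d+2)$ if $d\ge4$, and $H_{4,3}\circ U_2$ if $d=3$. Duality covers $E_d^*$.
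\item As $F_d$ is self-dual, we need only its deletions. Each of them is $H_{2d,d+1}$ with whichever of the exceptions $C,D$ survive. If both survive, they cover all players. So we can number the players so that $C$, if it survives, is an initial segment and $D$, if it survives, is a final segment. For $d\ge3$ we obtain $\Delta(d,d-1;\alpha,\beta)$ with $\alpha\in\{d,d+1\}$ and $\beta\in\{d+1,d+2\}$. For $d=2$ we obtain $U_2\circ H_{3,2}$, $H_{3,2}\circ U_2$, $H_{4,3}$ and $U_2\circ A_2\circ U_2$.
\item The game $\Sigma$ is self-dual. Its deletions are $U_3\circ A_2$, $H_{3,2}\circ U_2$, and $U_2\circ A_2$ with a dummy.
\end{itemize}
All these games satisfy (iv).
\end{proof}

\begin{corollary}
An ideal game is weighted if and only if it is $(2,1)$-swap robust.
\end{corollary}

By Example~\ref{N}, exchanges of one player for one player would not suffice here.

\begin{corollary}
The excluded minors for the class of ideal complete games are the members of $\mathcal L$ other than $N_1$, $N_2$, $N_1^*$ and $N_2^*$.
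\end{corollary}

\begin{proof}
None of these games is both ideal and complete, while all their proper minors are. A game with none of them as a minor is a complete port by Theorems~\ref{Seythm} and~\ref{incomplete}, and so it is ideal by Theorem~\ref{corridor}.
\end{proof}

\begin{corollary}
Let $a_n$ be the number of isomorphism classes of ideal weighted games with $n\ge1$ players and no dummies. Then
\[
\sum_{n\ge1}a_nx^{n-1}=\frac{1-4x+6x^2-4x^3+3x^4+2x^5-x^6}{(1-x)^2\,(1-4x+4x^2-2x^3)} .
\]
The first values are $1,2,5,14,42,128,381,1108$. Moreover $a_n\sim c\lambda^n$, where $c>0$ and $\lambda=2.839\ldots$ is the real root of $\lambda^3-4\lambda^2+4\lambda-2$.
\end{corollary}

\begin{proof}
Assign $x^{n-1}$ to a game with $n$ players. This is multiplicative under composition. The games of type ${\bf H}$ contribute
\[
h(x)=2x+\sum_{n\ge3}(n-2)x^{n-1}=2x+\frac{x^2}{(1-x)^2}.
\]
Different parameters in \eqref{Dcorr} give different corridors. For given $k,m\ge2$ there are therefore $m-1$ games of type ${\bf B}$, $k-1$ of type ${\bf B}^*$ and $(k-1)(m-1)-1$ of type ${\bf T}$, each contributing $x^{k+m}$. The choice of $r$ contributes a factor $1/(1-x)$. So the terminal games contribute
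\[
f(x)=1+\frac{3x^4}{(1-x)^4}-\frac{x^4}{(1-x)^2}.
\]
By the uniqueness in Theorem~\ref{main}, the required series is $f/(1-h)$, which simplifies as stated. The two nonreal roots of the cubic have modulus $\sqrt{2/\lambda}<1$, and $f(1/\lambda)>0$. Hence $1/\lambda$ is a simple pole and is the only pole of least modulus.
\end{proof}

We finish by comparing \eqref{decomp} with \eqref{HSform}.

\begin{example}
The following games are ideal and weighted, with the minimum representations shown:
\begin{align*}
G_1&=\Delta(2,2;4,3)\circ U_2=[13;5,5,4,4,2,2],\\
G_2&=\Delta(3,2;3,5)\circ A_2=[15;5,5,5,4,4,2,2],\\
G_3&=\Delta(3,3;4,4)=[9;3,3,3,2,2,2,2].
\end{align*}
None of them has the form \eqref{HSform}. The components of such a form would be minors without dummies, hence corridor games, so Proposition~\ref{unique} applies. The first prime factor of $G_j$ is not of type ${\bf H}$. Thus $s=0$ and $I$ is present in \eqref{HSform}.

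The last prime factor of $G_1$ is not $A_2$, so $G_1$ would have to be the indecomposable game $I$; but $G_1$ is decomposable. For $G_2$, the game $I$ would have to be the first prime factor $[9;3,3,3,2,2,2]$. This has type ${\bf B}_3$, after which \eqref{HSform} allows no anti-unanimity game. Finally, $G_3$ is prime and would have to equal $I$. It has two classes of players, whereas games of types ${\bf T}_1$ and ${\bf T}_3$ have three, and it is not of type ${\bf B}$ or ${\bf B}^*$.

The games $G_1$ and $G_2$ are lost in Section~8.2 of \citet{HS}. The trading transforms used there to exclude them contain a coalition with all $n_2$ players of the second level, although one of those players has been replaced in the composition.
\end{example}

\end{document}
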